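# CLAUSE REDUCTION IS AS HARD TO APPROXIMATE AS IT COULD BE

Claude

*Autonomous unpublished manuscript*

## Abstract

Bottom-up induction of logic programs first builds one long clause, the determinate relative least general generalisation (rlgg) of the examples, and then deletes literals from it. The first stage needs no search. We determine how well the second can be done.

For every ε > 0 it is NP-hard to tell whether a determinate rlgg of N literals has a functional reduction with at most N^ε literals, or only ones with at least N^(1−ε). Here the background facts are part of the input and the clause has depth O(log² N). The lower bound extends to proofs from any logic program that respects the modes and names no background constant. The same gap holds for reduction against a single negative example, with N the size of the examples. In that case the background is a fixed set of 71 facts, the target arity grows, and the rlgg has depth one and is determinate on the positive examples.

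Both results follow from a new theorem on monotone circuits: the minimum weight of a satisfying assignment is NP-hard to approximate within N^(1−ε) for circuits of size N. To our knowledge, only factors N^o(1) were previously known to be NP-hard. The proof is elementary and does not use the PCP theorem.

## 1 Introduction

Suppose that a learner is shown some numbers together with their multiples by eight, with addition as background knowledge. Generalising the examples yields a clause that includes the following literals.

```
times8(A,H) ←
        plus(A,A,B), plus(A,B,C), plus(A,C,D), plus(B,B,D),
        plus(B,C,E), plus(C,E,H), plus(D,D,H).
```

This clause computes its output in several ways. Two of them are shown below.

```
times8(A,H) ← plus(A,A,B), plus(A,B,C), plus(B,C,E), plus(C,E,H).
times8(A,H) ← plus(A,A,B), plus(B,B,D), plus(D,D,H).
```

No literal can be dropped from either clause, but the second is the better program.

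Muggleton and Feng's GOLEM [15] works in this manner. It constructs the determinate rlgg of some positive examples and shortens it by two methods. *Functional reduction* keeps enough literals to compute the outputs from the inputs. *Negative-based reduction* keeps enough to exclude the negative examples. Their aim was to learn efficient programs efficiently. Having found both quick-sort and insertion sort among the reductions of one clause, they proposed to prefer the reduction that gives the shortest proofs of the examples. They did not implement this. Later systems minimise the cost of a program by search [5].

The general question is whether a learner that already holds a correct long clause can extract a reasonably good program from it. For conjunctions of attributes it can, since greedy set cover loses only a logarithmic factor [12]. We show that for determinate clauses almost nothing can be guaranteed. For each ε > 0 we prove that a gap between N^ε and N^(1−ε) is NP-hard to decide in the following settings.

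- **Monotone circuits.** The quantity is the least number of true inputs that satisfies an and/or circuit of size N (Theorem 11).
- **Functional reduction.** The quantity is the length of the shortest reduction of a determinate rlgg with N literals and depth O(log² N), with background facts given as input. Recursion and invented predicates do not shorten the proofs below the lower bound, provided the program respects the modes and names no background constant (Theorem 13).
- **Negative-based reduction.** The quantity is the length of the shortest non-recursive clause consistent with examples of total size N and unbounded arity. The background is fixed, and the rlgg is determinate of depth one on the positive examples (Theorem 14).

A solution of size at most N is easy to find in each of these instances, so the exponents are optimal.

The circuit problem is known as *minimum monotone satisfying assignment*. It goes back to Goldwasser and Motwani [10] and to Alekhnovich, Buss, Moran and Pitassi [1], who related it to the length of Horn refutations. Earlier lower bounds divide into two groups.

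The first group assumes only P ≠ NP and relies on probabilistically checkable proofs. Dinur and Safra [7] obtain the factor $2^{\log^{1-o(1)}N}$. The proof system of Dinur, Harsha and Kindler [6] gives factors of the form $N^{1/(\log\log N)^{O(1)}}$, which Hirahara [13] applied to learning. These factors are smaller than every fixed power of N.

The second group obtains larger gaps by changing the assumption or the problem. Charikar, Naamad and Wirth [3] get polynomial factors from a conjecture on planted dense subgraphs. Marx [14] excludes every ratio that depends on the optimum alone, under an assumption from parameterised complexity. Umans [20], with the later dispersers of [19], gets an almost linear factor for circuits that may contain negations and merely accept a monotone set. Such circuits do not translate into Horn clauses.

We borrow from this second group. The encoding of witnesses by a disperser is Umans's idea, and Marx used perfect hashing inside monotone circuits. The new step is a monotone circuit of polynomial size that runs a whole decoding search, keeping its partial solutions in hash tables. The search joins candidates for the two halves of a string, as in recursive decoders for group testing [16].

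## 2 Determinate clauses and rule systems

Background knowledge $\mathcal K$ is a finite set of function-free ground facts, and examples are function-free ground atoms. A clause *covers* an example if some substitution maps its head to the example and its body into $\mathcal K$. It is *consistent* if it covers every positive example and no negative one. The *length* of a clause is the number of its body literals.

Let $e_1,\dots,e_m$ be the positive examples. Associate a distinct variable with each $m$-tuple of constants whose entries are not all equal, and associate the constant $c$ with $(c,\dots,c)$. The lgg of $m$ atoms with the same predicate is formed by applying this association at each argument. The rlgg has head $\mathrm{lgg}(e_1,\dots,e_m)$. Its body contains the lgg of every $m$-tuple of facts with a common predicate.

**Definition 1** (after [15]). *The determinate rlgg is built from the head, whose variables receive values from each positive example. One repeatedly adds a non-ground literal of the rlgg that has exactly one instance in $\mathcal K$ for each positive example, given the values of the variables already present.*

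*The literal has degree at most $j$ if $j$ of its known arguments suffice to fix that instance. Its depth, and that of its new variables, is one more than the greatest depth of those arguments, with head variables at depth 0. The $ij$-determinate rlgg retains the literals of depth at most $i$ and degree at most $j$.*

A *mode* declares each argument of a predicate to be an input or an output.

**Definition 2.** *A functional reduction of a clause keeps a subset of the body that can be ordered so that each input of a literal is an input of the head or an output of an earlier literal, and so that every output of the head is produced. A negative-based reduction keeps a subset of the body with which the clause is consistent.*

Muggleton and Feng find functional reductions by passing to a propositional Horn program. We use the following form of it.

**Definition 3.** *A rule system has a finite set of symbols, a source $s$, a goal $g\ne s$, and a set of rules $w\leftarrow u,v$. A set $\Delta$ of rules derives the symbols in the least set that contains $s$ and is closed under $\Delta$. The cost of the system is the least size of a set of rules that derives $g$. The system is proper if its rules derive every symbol and no two rules have the same ordered pair of premises.*

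**Definition 4.** *A monotone circuit consists of inputs and of AND and OR gates with two arguments. Its size is its number of nodes, including inputs. Its weight is the least number of true inputs in an assignment that it accepts. A certificate is a set of nodes that contains the output, both arguments of each of its AND gates, and at least one argument of each of its OR gates.*

To say that two cases are *NP-hard to distinguish* means that a deterministic polynomial-time reduction maps satisfiable 3-CNF formulas to the first case and unsatisfiable ones to the second. Throughout, $0<\varepsilon<1/2$.

## 3 Search within a monotone circuit

Fix an integer $r\ge3$. Constants hidden in $O(\cdot)$ may depend on $r$. Let $\varphi$ be a 3-CNF formula with variables indexed by $0,\dots,n-1$. By adding unused variables we may assume that $n$ is a power of two, is at least $r$ and at least the number of clauses, and exceeds any given constant. Put

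$$h=n^r,\qquad q=n^{r+2},\qquad K=h^r,\qquad M=q^r,\qquad k=2nq .$$

We shall build a circuit with $M$ inputs. Its weight will be at most $k$ if $\varphi$ is satisfiable and at least $K$ otherwise.

### 3.1 Encoding strings as sets

The inputs of the circuit are $z_u$ for $u\in U=\mathbb F_q^{\,r}$. We identify an assignment with its set $T\subseteq U$ of true inputs.

Let $E(Y)$ be irreducible of degree $n$ over $\mathbb F_q$. In characteristic two such a polynomial can be found in deterministic polynomial time [18]. For a polynomial $a(Y)$ over $\mathbb F_q$ of degree less than $n$, define

$$a^{(l)}=a^{h^l}\bmod E,\qquad S(a)=\bigl\{(a^{(0)}(y),\dots,a^{(r-1)}(y)) : y\in\mathbb F_q\bigr\}.$$

Thus $S(a)$ is a non-empty subset of $U$ with at most $q$ elements. This is the Parvaresh–Vardy code [17]. The next lemma and its proof are a simplified form of an argument of Guruswami, Umans and Vadhan [11].

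**Lemma 5.** *If $|T|<K$, then fewer than $K$ polynomials $a$ of degree less than $n$ satisfy $S(a)\subseteq T$.*

**Proof.** There are $K$ monomials in $Z_0,\dots,Z_{r-1}$ with all exponents below $h$. Since $|T|<K$, some non-zero linear combination $Q$ of them vanishes on $T$.

Suppose $S(a)\subseteq T$. The polynomial $Q(a^{(0)}(Y),\dots,a^{(r-1)}(Y))$ vanishes on $\mathbb F_q$ and has degree at most $r(h-1)(n-1)<q$. It is therefore zero. Reducing modulo $E$ shows that $a$, as an element of the field $\mathbb F_q[Y]/(E)$, is a root of

$$Q^*(Z)=Q(Z,Z^h,\dots,Z^{h^{r-1}}).$$

Distinct monomials of $Q$ give distinct powers of $Z$, by uniqueness of expansion in base $h$. So $Q^*$ is non-zero of degree less than $K$, and it has fewer than $K$ roots. □

A *block* is one of the $2n-1$ intervals obtained from $\{0,\dots,n-1\}$ by repeated halving, including the whole interval. A *string* on a block $I$ is an element $a\in\{0,1\}^I$. We identify it with the polynomial $\sum_{i\in I}a_iY^i$, so that $S(a)$ is defined.

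**Definition 6.** *A string $a$ on a block $I$ is live for $T$ if $S(a|_J)\subseteq T$ for every block $J\subseteq I$.*

Equivalently, $a$ is live if $S(a)\subseteq T$ and, unless $I$ is a singleton, both halves of $a$ are live.

Let $P=n^2K^2$, which is a power of two. Strings have coefficients 0 and 1, so they can also be evaluated in $\mathbb F_P$. For $x\in\mathbb F_P$ we use $a(x)$ as the hash value of $a$. Say that $x$ is *separating* for $T$ if distinct live strings on the same block always have distinct hash values.

**Lemma 7.** *If $|T|<K$, then some $x\in\mathbb F_P$ is separating for $T$.*

**Proof.** By Lemma 5 each block carries fewer than $K^2/2$ pairs of live strings. Each pair agrees at fewer than $n$ points $x$, and there are fewer than $2n$ blocks. So fewer than $n^2K^2=P$ points fail to be separating. □

### 3.2 Registers

**Definition 8.** *A register $c$ on a block $I$ is a family of wires $c[i,b]$ for $i\in I$ and $b\in\{0,1\}$. Under a given assignment, it is empty if all its wires are false. It contains the string $a$ if $c[i,a_i]$ is true for every $i$. It holds $a$ if it contains $a$ and all its other wires are false.*

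Let $f$ be a Boolean function of strings on $I$, given by a circuit with negations. Computing each gate together with its complement gives a monotone circuit $\widehat f$ on the wires of a register. This is the usual double-rail construction [9]. It at most doubles the size and does not increase the depth. It has two properties.

- **(R1)** If $c$ holds $a$, then $\widehat f(c)=f(a)$.
- **(R2)** If $c$ contains $a$ and $f(a)$ is true, then $\widehat f(c)$ is true.

The second follows from the first by monotonicity.

We apply the construction to $\varphi$ and to the functions

$$\mathrm{miss}_u(a)=[\,u\notin S(a)\,],\qquad \mathrm{hash}_{x,v}(a)=[\,a(x)=v\,],$$

where $u\in U$ and $x,v\in\mathbb F_P$. Since $h$ is a power of two, the maps $a\mapsto a^{(l)}(y)$ are linear over $\mathbb F_2$. So is $a\mapsto a(x)$. Each of these functions is therefore a constant-depth combination of polynomially many parities. It has a circuit of polynomial size and depth $O(\log n)$, constructible in polynomial time. The formula $\varphi$ also has such a circuit.

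Finally, let $\mathrm{full}(c)=\bigwedge_{i\in I}(c[i,0]\vee c[i,1])$.

### 3.3 Hash tables

For each $x\in\mathbb F_P$ and each block $I$ we build a table of registers $R_{x,I,v}$ on $I$, indexed by $v\in\mathbb F_P$. Shorter blocks are treated first.

The table is filled from a list of *candidate* registers. If $I$ is a singleton, there are two candidates, wired to hold 0 and 1 respectively. If $I$ has halves $I'$ and $I''$, there are $P^2$ candidates. They are obtained by placing $R_{x,I',v'}$ beside $R_{x,I'',v''}$, for all $v'$ and $v''$. For a candidate $c$ define

$$\mathrm{pass}(c)=\mathrm{full}(c)\wedge\bigwedge_{u\in U}\bigl(z_u\vee\widehat{\mathrm{miss}}_u(c)\bigr).$$

The wires of the table are

$$R_{x,I,v}[i,b]=\bigvee_{c}\Bigl(\mathrm{pass}(c)\wedge\widehat{\mathrm{hash}}_{x,v}(c)\wedge c[i,b]\Bigr),\tag{1}$$

where $c$ ranges over the candidates.

A collision superimposes two strings in one register, and the resulting errors may spread. The next lemma says that errors never erase a live string, and that none occur when $x$ is separating.

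**Lemma 9.** *Fix an assignment $T$.*

*(a) For every $x$ and every live string $a$ on a block $I$, the register $R_{x,I,a(x)}$ contains $a$.*

*(b) Let $x$ be separating. If a live string $a$ on $I$ has $a(x)=v$, then $R_{x,I,v}$ holds $a$. If there is no such string, then $R_{x,I,v}$ is empty.*

**Proof.** Both parts are proved by induction on the length of $I$.

(a) Some candidate $c$ contains $a$. This is immediate for a singleton, and otherwise it follows from the induction hypothesis for the two live halves of $a$. Hence $\mathrm{full}(c)$ is true.

If $u\in S(a)$, then $z_u$ is true because $a$ is live. If $u\notin S(a)$, then $\widehat{\mathrm{miss}}_u(c)$ is true by (R2). So $\mathrm{pass}(c)$ is true. By (R2), $\widehat{\mathrm{hash}}_{x,a(x)}(c)$ is true as well. Equation (1) now makes every wire $R_{x,I,a(x)}[i,a_i]$ true.

(b) Consider a candidate $c$ for which $\mathrm{full}(c)$ is true. If $I$ is a singleton, then $c$ holds a string by construction. Otherwise neither half of $c$ is empty, so by the induction hypothesis each half holds a live string. In both cases $c$ holds a string $a$ that is live exactly when $S(a)\subseteq T$.

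By (R1), $\mathrm{pass}(c)\wedge\widehat{\mathrm{hash}}_{x,v}(c)$ is true exactly when $a$ is live and $a(x)=v$. So every candidate that contributes to (1) holds a live string with hash value $v$. If there is no such string, the register is empty. Otherwise there is exactly one, because $x$ is separating. By (a) the register contains it, and no other wire is true. □

**Theorem 10.** *There is an integer $d$, depending only on $r$, such that from $\varphi$ one can construct in polynomial time a monotone circuit $C$ with $M$ inputs, size at most $M^d$ and depth $O(\log^2 n)$. If $\varphi$ is satisfiable, then $C$ has weight at most $k$. Otherwise it has weight at least $K$.*

**Proof.** Let $W$ be the whole interval and put

$$C=\Bigl(\bigwedge_{x\in\mathbb F_P}\ \bigvee_{v\in\mathbb F_P}\bigl(\mathrm{full}(R_{x,W,v})\wedge\widehat\varphi(R_{x,W,v})\bigr)\Bigr)\ \vee\ \bigwedge_{u\in U}z_u .$$

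The numbers of tables, registers and candidates are polynomial in $n$. Each of the $1+\log_2 n$ levels of blocks adds depth $O(\log n)$. This gives the bounds on time, size and depth.

Suppose that $a$ satisfies $\varphi$. Let $T$ be the union of the sets $S(a|_I)$ over all blocks $I$. Then $|T|\le 2nq=k$ and $a$ is live. By Lemma 9(a), $R_{x,W,a(x)}$ contains $a$ for every $x$. By (R2), $C$ accepts $T$.

Suppose that $\varphi$ is unsatisfiable and $|T|<K$. Since $K\le M$, the conjunction of all the inputs is false. Choose a separating $x$ by Lemma 7. By Lemma 9(b), each $R_{x,W,v}$ is empty or holds a string. In the first case $\mathrm{full}$ is false. In the second case $\widehat\varphi$ is false by (R1). So the conjunct belonging to $x$ is false, and $C$ rejects $T$.

It remains to remove the constant wires used at singletons. The circuit accepts $U$. It rejects the empty set, since then no string is live and all table registers are empty by Lemma 9(b). It therefore computes a non-constant function, and propagating the constants eliminates them. □

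## 4 Widening the gap

The two weights in Theorem 10 satisfy

$$k\le n^{r+4}\le M^{2/r},\qquad K=n^{r^2}\ge M^{1-2/r}.\tag{2}$$

The gap is thus almost linear in the number of inputs. Clause length corresponds to gates as well as inputs, however, and $C$ has many gates. Composing $C$ with itself, a device used in [1], makes their contribution negligible.

**Theorem 11.** *For every $\varepsilon$ it is NP-hard to distinguish the following cases for a monotone circuit of size $N$ and depth $O(\log^2N)$.*

1. *The circuit has a certificate with at most $N^\varepsilon$ nodes, and hence has weight at most $N^\varepsilon$.*
2. *The circuit has weight at least $N^{1-\varepsilon}$.*

**Proof.** Choose $r\ge3/\varepsilon$, and take $C$ and $d$ from Theorem 10. Let $C_1=C$. Obtain $C_{l+1}$ from $C$ by replacing each input with a separate copy of $C_l$. The reduction outputs $C_t$ for the constant $t=dr$.

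This circuit has $M^t$ inputs and consists of $1+M+\dots+M^{t-1}\le M^t$ copies of $C$. Its depth is $O(\log^2 n)$, and its size satisfies

$$M^t\le N\le M^{t+d}.$$

If $\varphi$ is satisfiable, the nodes of $C$ that are true under a lightest accepted assignment form a certificate with at most $k$ inputs. Use this certificate in the top copy, then in the copies attached to its inputs, and so on. At most $1+k+\dots+k^{t-1}\le k^t$ copies are used. By (2), the resulting certificate has size at most

$$M^dk^t\le M^{d+2t/r}=M^{3t/r}\le N^{\varepsilon}.$$

If $\varphi$ is unsatisfiable, an assignment accepted by $C_{l+1}$ must be accepted by at least $K$ copies of $C_l$. These copies have disjoint inputs. By induction and (2), the weight of $C_t$ is at least

$$K^t\ge M^{t(1-2/r)}\ge N^{(1-2/r)\,t/(t+d)}=N^{1-3/(r+1)}\ge N^{1-\varepsilon}. \qquad\square$$

**Theorem 12.** *For every $\varepsilon$ it is NP-hard to distinguish proper rule systems with $L$ rules and cost at most $L^\varepsilon$ from those with cost at least $L^{1-\varepsilon}$. The systems may be taken to be acyclic, of depth $O(\log^2L)$.*

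**Proof.** Take a circuit from Theorem 11 with $\varepsilon/2$ in place of $\varepsilon$. Number its nodes $2,\dots,N+1$ so that every gate comes after its arguments.

Introduce *tags* $t_1,\dots,t_{N+1}$, with source $s=t_1$. Whenever the conclusion is a tag, include the rules

$$t_{2l}\leftarrow t_l,t_l\qquad\text{and}\qquad t_{2l+1}\leftarrow t_l,t_{2l}.$$

Each tag can be derived with at most $2\log_2(N+1)$ rules.

Give each node $j$ a symbol $y_j$. For an input, $y_j$ is the tag $t_j$. For a gate with arguments $a$ and $b$, the symbol $y_j$ is new and we add rules as follows.

- For an OR gate, add $y_j\leftarrow t_j,y_a$ and $y_j\leftarrow t_j,y_b$.
- For an AND gate, add $y'_j\leftarrow t_j,y_a$ and $y_j\leftarrow y'_j,y_b$, where $y'_j$ is new.

The goal is the symbol of the output node.

Since $a,b<j$, neither $y_a$ nor $y_b$ equals $t_j$ or $t_{2j}$. Hence distinct rules have distinct pairs of premises. Every symbol is derivable, by induction on $j$. So the system is proper. It is acyclic, has depth $O(\log^2N)$, and satisfies $N\le L\le3N$.

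A certificate gives a derivation of the goal that uses one tag and at most two further rules for each of its nodes. In the first case of Theorem 11 the cost is therefore at most $N^{\varepsilon/2}(2\log_2(N+1)+2)$. This is at most $L^\varepsilon$ for large $N$.

Conversely, let $\Delta$ derive the goal. Make an input $j$ true exactly when $\Delta$ derives $t_j$. By induction, every node whose symbol is derived is true, so the circuit accepts. Each true input is the conclusion of a different rule of $\Delta$. In the second case of Theorem 11 we thus have $|\Delta|\ge N^{1-\varepsilon/2}$, which is at least $L^{1-\varepsilon}$ for large $N$. □

## 5 Hardness of clause reduction

We now show that hard rule systems arise as rlggs of examples. The lower bounds also apply to hypotheses that are not subsets of the rlgg.

### 5.1 Functional reduction

We use one background predicate, with mode step(in,in,out), and a target with mode p(in,out). A *moded proof* of an example $p(a,b)$ from a definite program $\mathcal H$ is an SLD-refutation of $\leftarrow p(a,Y)$ from $\mathcal H\cup\mathcal K$ with answer $Y=b$, in which step is selected only when its two inputs are ground. The program may use recursion, function symbols and new predicates.

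**Theorem 13.** *Consider inputs that consist of two positive examples and facts defining step as a partial function, whose determinate rlgg has a functional reduction and is $i2$-determinate with $i=O(\log^2N)$, where $N$ is its length. For every $\varepsilon$ it is NP-hard to distinguish the following cases.*

1. *The determinate rlgg has a functional reduction of length at most $N^\varepsilon$.*
2. *Every functional reduction has length at least $N^{1-\varepsilon}$. Moreover, if $\mathcal H$ is any program that mentions no constant of $\mathcal K$, then every moded proof of either example from $\mathcal H$ uses at least $N^{1-\varepsilon}$ distinct facts of $\mathcal K$.*

**Proof.** Take a rule system from Theorem 12. For each symbol $u$ introduce constants $u^1$ and $u^2$. For each rule $w\leftarrow u,v$ and each $e\in\{1,2\}$, put $\mathrm{step}(u^e,v^e,w^e)$ into $\mathcal K$. The system is proper, so step is a partial function. The examples are $p(s^1,g^1)$ and $p(s^2,g^2)$.

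Write $X_u$ for the variable associated with $(u^1,u^2)$. We claim that the determinate rlgg is

$$p(X_s,X_g)\leftarrow\{\mathrm{step}(X_u,X_v,X_w): (w\leftarrow u,v)\text{ is a rule}\}.\tag{3}$$

Every literal of (3) is added once its inputs are present, and every symbol is derivable. So all these literals occur, with degree at most two and depth $O(\log^2L)$.

To see that no others occur, suppose that all variables present so far have the form $X_u$. Let $\mathrm{lgg}(A_1,A_2)$ be the next literal added. If it has none of these variables, then both $A_1$ and $A_2$ are instances of it for each example. Uniqueness would force $A_1=A_2$, making the literal ground.

The literal therefore has some variable $X_u$ that is already present. Then $A_1$ belongs to the first copy of the system and $A_2$ to the second, and the literal has no constants. The counterpart of $A_1$ in the second copy is an instance for the second example, and so is $A_2$. By uniqueness they are equal, so the literal belongs to (3). This proves the claim, and $N=L$.

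A functional reduction of (3) gives a set of rules that derives $g$. Conversely, a minimal such set gives a functional reduction. So the shortest reduction has length equal to the cost of the system.

Now consider a moded proof of $p(s^e,g^e)$ from $\mathcal H$. At each stage let $\Delta$ be the set of rules whose facts have been used so far. Every constant of $\mathcal K$ in the current goal or the current binding of $Y$ is of the form $u^e$, where $\Delta$ derives $u$. This holds initially. A clause of $\mathcal H$ introduces no constant of $\mathcal K$. A fact is used only when its two inputs are already in the goal, and it introduces only the conclusion of its rule.

At the end $Y=g^e$, so $\Delta$ derives $g$. Hence $|\Delta|$ is at least the cost of the system, and Theorem 12 gives the result. □

The condition on constants prevents a program from simply listing the examples.

Some growth in depth is necessary. A computation of depth $i$ whose literals have two inputs needs fewer than $2^i$ literals for one output. In the second case of the theorem, every computation of the output must therefore have depth at least $(1-\varepsilon)\log_2N$.

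### 5.2 Negative-based reduction

Here no modes are needed and the background can be fixed once and for all. Let $D=\{0,1,\mathsf t,\mathsf f\}$. Introduce a constant $\kappa_{abc}$ for each $(a,b,c)\in D^3$, and one more constant $\mathsf{horn}$. Let $\mathcal B$ consist of the following 71 facts.

- $\mathrm{link}(\kappa_{abc},a,b,c)$ for all $(a,b,c)\in D^3$.
- $\mathrm{link}(\mathsf{horn},a,b,c)$ for all $(a,b,c)\in\{\mathsf t,\mathsf f\}^3$ other than $(\mathsf t,\mathsf t,\mathsf f)$.

**Theorem 14.** *Consider inputs that consist of positive examples and one negative example, with $N$ argument occurrences in total. Suppose that the $11$-determinate rlgg of the positive examples relative to $\mathcal B$ is consistent. For every $\varepsilon$ it is NP-hard to distinguish the following cases.*

1. *This rlgg has a negative-based reduction of length at most $N^\varepsilon$.*
2. *Every consistent clause whose body consists of link literals has length at least $N^{1-\varepsilon}$, whether or not it is determinate or contains constants.*

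**Proof.** Take a system from Theorem 12, with $\varepsilon/2$ in place of $\varepsilon$, and with rules $\rho_1,\dots,\rho_L$. It has at most $L+1$ symbols. Let $m=\lceil\log_2(L+3)\rceil$. Give the symbols $u$ distinct *codes* $\bar u\in\{0,1\}^m$, avoiding the two tuples whose entries are all equal. For a rule $\rho=(w\leftarrow u,v)$, let $\bar\rho$ be the tuple whose $e$-th entry is $\kappa_{\bar u_e\bar v_e\bar w_e}$.

The positive examples are

$$p\bigl(\bar s_e,\bar g_e,(\bar\rho_1)_e,\dots,(\bar\rho_L)_e\bigr)\qquad(e=1,\dots,m).$$

The negative example is $p(\mathsf t,\mathsf f,\mathsf{horn},\dots,\mathsf{horn})$. Thus $N=(m+1)(L+2)$.

The head of the rlgg is $p(X_s,X_g,Z_{\rho_1},\dots,Z_{\rho_L})$, with distinct variables. For each rule $\rho=(w\leftarrow u,v)$, the body contains $\mathrm{link}(Z_\rho,X_u,X_v,X_w)$. Each $\kappa_{abc}$ occurs in just one fact, so this literal is determinate with depth one and degree one.

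Keep only the literals belonging to a set $\Delta$ of rules. The resulting clause covers the negative example exactly when some truth assignment satisfies $\Delta$ with $s$ true and $g$ false. This happens exactly when $\Delta$ fails to derive $g$. So the $11$-determinate rlgg is consistent, and it has a reduction whose length is the cost of the system.

For the lower bound, let $G$ be any clause of link literals that covers the positive examples, by substitutions $\theta_1,\dots,\theta_m$. Its arguments must be variables or constants. To each argument $A$ assign the tuple $\bar A=(A\theta_1,\dots,A\theta_m)$. Let $\Delta$ be the set of rules $\rho$ such that $\bar\rho$ is the tuple of the first argument of some body literal. Then $|\Delta|$ is at most the length of $G$.

Suppose that $\Delta$ does not derive $g$. We show that $G$ covers the negative example. Define a map $\tau$ from $m$-tuples of constants to constants as follows.

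1. A code $\bar u$ goes to $\mathsf t$ if $\Delta$ derives $u$, and to $\mathsf f$ otherwise.
2. Each $\bar\rho$ goes to $\mathsf{horn}$.
3. Any other tuple of the form $(\kappa_{a_eb_ec_e})_e$, with $a,b,c\in D^m$, goes to $\kappa_{\tau(a)\tau(b)\tau(c)}$. The three subscripts are given by items 1 and 4 and lie in $D$.
4. Every remaining tuple goes to its first entry.

A tuple with all entries equal goes to that entry. So $A\mapsto\tau(\bar A)$ fixes constants and is a substitution. It sends the head of $G$ to the negative example.

Consider a body literal with tuples $(z,a,b,c)$. Each of its $m$ coordinates is a fact of $\mathcal B$. There are three cases.

- If $z=\bar\rho$, then $\rho\in\Delta$, and $a,b,c$ are the codes of its premises and conclusion. Their images are not $(\mathsf t,\mathsf t,\mathsf f)$, so the literal maps to a fact.
- If $z$ falls under item 3, the literal maps to a fact by the definition of $\tau$.
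- Otherwise some entry of $z$ is $\mathsf{horn}$. In that coordinate $a,b,c$ have entries in $\{\mathsf t,\mathsf f\}$, so none of them is a code. All four tuples fall under item 4, and the literal maps to the fact in its first coordinate.

Thus $G$ covers the negative example. It follows that the shortest consistent clause has length exactly the cost of the system. For large $L$ we have $L^{\varepsilon/2}\le N^\varepsilon$ and $L^{1-\varepsilon/2}\ge N^{1-\varepsilon}$, which completes the proof. □

These literals are determinate on the positive examples, from which the rlgg is built, but not on the negative example. Even so, testing a subset of the rule literals against the negative example is only propositional Horn satisfiability. The difficulty lies in choosing the subset.

## 6 Consequences

One might accept a reduction that is polynomially longer than the best, as long as it is appreciably shorter than the data. Even this cannot be guaranteed.

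**Corollary 15.** *Fix $c\ge1$ and $\delta>0$, and assume P ≠ NP. In the settings of Theorems 13 and 14, no polynomial-time algorithm always returns a reduction of length at most $\mathrm{opt}^{\,c}N^{1-\delta}$, where $\mathrm{opt}$ is the least length of a reduction.*

**Proof.** Choose $\varepsilon<\min(1/2,\delta/(c+1))$. In the first case of either theorem, the algorithm would return a reduction of length at most $N^{c\varepsilon+1-\delta}<N^{1-\varepsilon}$. In the second case no such reduction exists. □

Rule systems also occur outside induction.

**Corollary 16.** *For every $\varepsilon$, each of the following is NP-hard to approximate within $N^{1-\varepsilon}$.*

*(a) The size of a smallest unsatisfiable subset, and the length of a shortest resolution refutation, of an unsatisfiable set of $N$ Horn clauses with at most three literals each.*

*(b) The size of a smallest term, counting shared subterms once, represented by a given class of an acyclic e-graph with $N$ e-nodes.*

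*(c) The length of a shortest plan for a planning task with $N$ actions and no delete effects.*

**Proof.** Apply Theorem 12 with $\varepsilon/3$ in place of $\varepsilon$. It suffices to show that each quantity is within a constant factor of the cost.

For (a), add the unit clauses $s$ and $\neg g$ to the rules. A subset is unsatisfiable exactly when it contains both unit clauses and rules that derive $g$. A set $\Delta$ that derives $g$ gives a refutation with at most $2|\Delta|+1$ steps. Conversely, a refutation with $l$ steps uses at most $2l$ of the given clauses.

For (b), take the symbols as classes and the rules as binary e-nodes, and add one constant to the class $s$. The least size of a term for $g$ is the cost plus one.

For (c), take the rules as actions, with initial state $\{s\}$ and goal $g$. The length of a shortest plan equals the cost. □

For Horn refutations this improves the bounds of [1, 7]. The much larger gaps of Atserias and Müller [2] concern general clause sets, whose refutations can be exponentially long. For e-graphs, hardness of every constant factor was shown in [8].

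## 7 Conclusion

The determinate rlgg removes search from the construction of a correct clause. We have shown that, unless P = NP, nothing comparable is possible for the construction of a short or fast one. A learner may hold a correct clause of N literals that contains a correct clause of N^ε literals, and still be unable to get below N^(1−ε). This is a worst-case statement about the size and cost of hypotheses. It places no limit on their predictive accuracy.

Two questions remain. Our circuits share subcircuits heavily, so Theorem 11 does not cover monotone formulas. For a bounded number of alternations, factors polynomially better than N are achievable [4], and the exact threshold is not determined here. For functional reduction the gap needs depth of order log N, and we obtain it at depth O(log² N). We do not know whether logarithmic depth suffices.

## References

[1] M. Alekhnovich, S. Buss, S. Moran and T. Pitassi. Minimum propositional proof length is NP-hard to linearly approximate. *Journal of Symbolic Logic*, 66(1):171–191, 2001.

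[2] A. Atserias and M. Müller. Automating resolution is NP-hard. *Journal of the ACM*, 67(5), 2020.

[3] M. Charikar, Y. Naamad and A. Wirth. On approximating target set selection. In *APPROX/RANDOM*, 2016.

[4] E. Chlamtáč, Y. Makarychev and A. Vakilian. Approximating red-blue set cover and minimum monotone satisfying assignment. In *APPROX/RANDOM*, 2023.

[5] A. Cropper and S. Muggleton. Learning efficient logic programs. *Machine Learning*, 108:1063–1083, 2019.

[6] I. Dinur, P. Harsha and G. Kindler. Polynomially low error PCPs with polyloglog n queries via modular composition. In *STOC*, 2015.

[7] I. Dinur and S. Safra. On the hardness of approximating label-cover. *Information Processing Letters*, 89(5):247–254, 2004.

[8] A. K. Goharshady, C. K. Lam and L. Parreaux. Fast and optimal extraction for sparse equality graphs. *Proceedings of the ACM on Programming Languages*, 8(OOPSLA2), 2024.

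[9] L. M. Goldschlager. The monotone and planar circuit value problems are log space complete for P. *SIGACT News*, 9(2):25–29, 1977.

[10] M. Goldwasser and R. Motwani. Intractability of assembly sequencing: unit disks in the plane. In *WADS*, 1997.

[11] V. Guruswami, C. Umans and S. Vadhan. Unbalanced expanders and randomness extractors from Parvaresh–Vardy codes. *Journal of the ACM*, 56(4), 2009.

[12] D. Haussler. Quantifying inductive bias: AI learning algorithms and Valiant's learning framework. *Artificial Intelligence*, 36(2):177–221, 1988.

[13] S. Hirahara. NP-hardness of learning programs and partial MCSP. In *FOCS*, 2022.

[14] D. Marx. Completely inapproximable monotone and antimonotone parameterized problems. *Journal of Computer and System Sciences*, 79(1):144–151, 2013.

[15] S. Muggleton and C. Feng. Efficient induction of logic programs. In *Proceedings of the First Conference on Algorithmic Learning Theory*, pages 368–381, 1990.

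[16] H. Q. Ngo, E. Porat and A. Rudra. Efficiently decodable error-correcting list disjunct matrices and applications. In *ICALP*, 2011.

[17] F. Parvaresh and A. Vardy. Correcting errors beyond the Guruswami–Sudan radius in polynomial time. In *FOCS*, 2005.

[18] V. Shoup. New algorithms for finding irreducible polynomials over finite fields. *Mathematics of Computation*, 54:435–447, 1990.

[19] A. Ta-Shma, C. Umans and D. Zuckerman. Lossless condensers, unbalanced expanders, and extractors. *Combinatorica*, 27(2):213–240, 2007.

[20] C. Umans. Hardness of approximating $\Sigma_2^p$ minimization problems. In *FOCS*, 1999.
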